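# SELF-LIMITING OVERPARAMETRIZATION IN TWO-LAYER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled variation penalty of a two-layer ReLU network has the same gradient flow as weight decay, provided that every neuron starts with equal input and output norms. No neuron is then ever switched off. We ask what happens when the output weights start at zero instead. We show that, on every dataset, the flow of a sufficiently wide network converges to an exact global minimum and switches off all but a polynomially small fraction of its $m$ neurons in finite time. We then count the survivors. Suppose that the problem is nondegenerate and that the sample points on each hyperplane of the optimal network have rank $d-q$, where $d$ is the input dimension. Then the number of survivors is of exact order $m^{\alpha}$, with $1/\alpha=d+1+q(d-q)/(q+2)$. The trained network is thus neither dense, as for the ridge, nor of bounded size, as for the lasso. For nondegenerate univariate data, the count is $\sqrt m$ up to a logarithmic factor.

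## 1. Introduction

Neural networks are commonly trained with far more neurons than the data require, and their complexity is controlled by a penalty on the weights. For two-layer ReLU networks, the statistical effect of such penalties is well understood at the level of global minima (Bach, 2017; Parhi and Nowak, 2023). Global optimality, however, does not determine the number of active neurons. With $n$ observations, some minimum uses at most $n+1$ of them (Rosset et al., 2007), and splitting a neuron into parallel copies gives minima with any larger number. Whether a trained network is overparametrized is therefore decided by the training algorithm.

Wang and Lin (2021) studied the objective
$$
J(\theta)=\frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_{k=1}^m a_k\sigma(w_k\cdot x_i)\Big)^2+\lambda\sum_{k=1}^m|a_k||w_k|, \tag{1.1}
$$
whose penalty they called the scaled variation norm. They described a ridge–lasso duality: the penalty restricts complexity like the group lasso, while its gradient flow is that of the ridge. The second half of this duality, their Proposition 4.1, assumes a balanced start, $|a_k|=|w_k|$ for all $k$. The assumption has lasting effects. Weight decay erases an initial imbalance at an exponential rate, but the flow of (1.1) conserves it forever. This raises two questions. From an unbalanced start, does the flow find a global minimum? And how overparametrized is the network that it finds?

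In this work, we start from zero output weights and random input weights of norm $\tau\le1$. The answers are governed by the conserved total imbalance $M=m\tau^2$. For every dataset and all large $M$, the flow converges to a global minimum, and the fraction of neurons that remain active is $O(M^{-d/(2d+2)})$. For nondegenerate problems in which the sample points on each optimal hyperplane have the same rank $d-q$, we determine this fraction up to constants. When $\tau=1$, the number of active neurons is eventually of order
$$
m^{\alpha_q},\qquad \frac1{\alpha_q}=d+1+\frac{q(d-q)}{q+2}. \tag{1.2}
$$
The exponent is $1/(d+1)$ both when the hyperplanes avoid the sample and when they are completely pinned by it. It is strictly smaller in between. Along the way we prove a gradient inequality near the global minima that needs neither smoothness nor nondegeneracy.

**1.1. Related work.** On sparsity, de Dios and Bruna (2020) and Del Grande, Brune and Carioni (2026) showed that global minima use only finitely many directions. This leaves open how many neurons share each direction. Pieper and Petrosyan (2022) observed that $\ell_1$ penalties leave clusters of neurons with small weights. They and Nakhleh and Nowak (2025) used nonconvex penalties to obtain sparser networks. Yang et al. (2022) applied a proximal method to the penalty in (1.1), observed that it removes neurons, and showed that its limit points are stationary. We know of no earlier result that gives the number of surviving neurons as a function of the width.

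On optimization, Chizat and Bach (2018) proved that certain infinitely wide flows are optimal whenever they converge. With finitely many observations and the ReLU, small initializations can fail even for very wide networks (Boursier and Flammarion, 2025; Boursier et al., 2025). The closest positive result is due to Chizat (2022a). It gives global convergence at finite width for smooth features and nondegenerate minima, using multiplicative updates that never remove a particle. We borrow its division of the proof into a nearly convex phase and a local gradient inequality. Our bound for the first phase adapts the comparison with spread-out measures in Chizat (2022b). For the conservation law and its effect on unpenalized training, see Du, Hu and Lee (2018) and Williams et al. (2019).

**1.2. Organization of the paper.** Section 2 defines the flow, describes the global minima, and lists the assumptions. Section 3 treats arbitrary datasets. Section 4 gives the sharp counts, and Section 5 discusses their limits. The proofs are in the Appendices.

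## 2. Preliminaries

**2.1. Notations.** Let $\sigma(z)=\max\{z,0\}$. Each $x_i\in\mathbb R^{d+1}$ is an input in $\mathbb R^d$ with a last coordinate $1$ appended, and ranks refer to these vectors. We write $|\cdot|$ for the Euclidean norm, $\mathbb S^d$ for the unit sphere of $\mathbb R^{d+1}$, and $\operatorname{vol}$ for its uniform probability measure. On $\mathbb R^n$ we use $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$ and its norm $\|\cdot\|_n$. Put $Y=(y_i)_i$ and $\phi(w)=(\sigma(w\cdot x_i))_i$.

The data and $\lambda>0$ are fixed. Positive constants $c,C$, and those implicit in $\asymp$, depend only on them.

**2.2. The gradient flow and the global minima.** For $\theta=(a_k,w_k)_{k\le m}$, define
$$
f=\sum_ka_k\phi(w_k),\qquad r=Y-f,\qquad \eta(w)=\langle r,\phi(w)\rangle_n .
$$
Neuron $k$ has direction $u_k=w_k/|w_k|$ and mass $\beta_k=|a_k||w_k|$. It is *active* if $a_k\ne0$. A gradient flow is a locally absolutely continuous curve satisfying, for almost every $t$,
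$$
\dot a_k=\eta(w_k)-\lambda\zeta_k|w_k|,\qquad
\dot w_k=\frac{a_k}n\sum_ir_i\chi_{ki}x_i-\lambda|a_k|u_k, \tag{2.1}
$$
with subgradients $\zeta_k\in\partial|a_k|$ and $\chi_{ki}\in\partial\sigma(w_k\cdot x_i)$. This includes every Clarke subgradient flow of $J$ with nonzero input weights. An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds for any choice of subgradients, and gives
$$
\frac{d}{dt}J=-|\dot\theta|^2,\qquad a_k\dot a_k=w_k\cdot\dot w_k. \tag{2.2}
$$

Let $J^*$ be the infimum of $J$ over all widths. The least total mass that produces a vector $f$ is the gauge of $\operatorname{conv}\{\pm\phi(u):u\in\mathbb S^d\}$. Hence the infimum is attained, with a unique fitted vector $\bar f$. We exclude the trivial case $\bar f=0$. Put $\bar\eta(w)=\langle Y-\bar f,\phi(w)\rangle_n$. The optimality conditions say that $|\bar\eta|\le\lambda$ on $\mathbb S^d$, and that $\langle Y-\bar f,\bar f\rangle_n$ is $\lambda$ times the gauge of $\bar f$.

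For a sign $s$, define the *slack* $S(s,u)=\lambda-s\bar\eta(u)\ge0$. With $\Delta=f-\bar f$ and $S_k=S(\operatorname{sign}a_k,u_k)$, expanding the square gives
$$
E:=J(\theta)-J^*=\tfrac12\|\Delta\|_n^2+\sum_k\beta_kS_k. \tag{2.3}
$$
The zeros $(s_j,z_j)$ of $S$ are called *contact points*. Let $\varrho(s,u)=\min\{|u-z_j|:s_j=s\}$, with the value $2$ if there is no such $j$.

**Lemma 2.1.** *There are finitely many contact points, and $\varrho(s,u)^2\le CS(s,u)$.*

By (2.3), we can fix $\bar b_j\ge0$ with $\bar f=\sum_j\bar b_js_j\phi(z_j)$. We measure closeness to the $j$th contact point by
$$
\Sigma_j(u)=S(s_j,u)+|u-z_j|^2 .
$$

**2.3. Initialization and assumptions.** Let $0<\tau\le1$, and let $u_1^0,\dots,u_m^0$ be independent and uniform on $\mathbb S^d$. We take
$$
a_k(0)=0,\qquad w_k(0)=\tau u_k^0,\qquad M=m\tau^2 .
$$
By (2.2), $|w_k|^2=\tau^2+a_k^2$ at all times, and
$$
|a|^2\le\sum_k\beta_k\le C,\qquad \|r\|_n\le C. \tag{2.4}
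$$
The right side of (2.1) is upper semicontinuous with compact convex values, so solutions exist for all time (Aubin and Cellina, 1984, Chapter 2). They need not be unique. A statement holds *with high probability* if, for $M\ge C$ and with probability at least $1-CM^{-c}$, it holds for every solution. We write $N(t)$ for the number of active neurons and $D(t)=\int_0^t|\dot\theta|$ for the length of the path.

Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{x_i:x_i\cdot z_j=0\}$. The *type* of the $j$th contact point is
$$
q_j=d-\operatorname{rank}P_j\in\{0,\dots,d\}.
$$
It is the number of directions in which the hyperplane can move while retaining its sample points. In Section 4 only, we impose the following conditions.

**(N.1)** The vectors $\phi(z_j)$ are linearly independent, and $\bar b_j>0$ for all $j$.

**(N.2)** For all $j$ and all $u$ near $z_j$, we have $S(s_j,u)\ge c|P_ju|$.

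The first condition says that the optimal network is unique up to rescaling and splitting of neurons, and uses every contact point. The second says that moving a hyperplane off its sample points has a first-order cost. It is empty when $q_j=d$.

Every type $q$ occurs under these conditions. Choose $z\in\mathbb S^d$ with last coordinate in $(0,1)$, and linearly independent inputs $x_1,\dots,x_{d-q}$ orthogonal to $z$. Add one input proportional to $g=\lambda z+\frac\epsilon2\sum_{i\le d-q}x_i$. Define $\bar r$ by
$$
\langle\bar r,\phi(w)\rangle_n=\sigma(g\cdot w)-\epsilon\sum_{i\le d-q}\sigma(x_i\cdot w),
$$
and set $Y=\bar r+\phi(z)$. Wherever the displayed function is positive, it equals $\lambda z\cdot w-\frac\epsilon2\sum_{i\le d-q}|x_i\cdot w|$. For small $\epsilon$, it follows that $\bar f=\phi(z)$, that $(1,z)$ is the only contact point, and that both conditions hold.

## 3. Global convergence and pruning

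A nonzero balanced neuron satisfies $|\dot w_k|\le C|w_k|$, so it stays active at all times. The unbalanced flow behaves differently on every dataset.

**Theorem 3.1.** *With high probability, $\theta(t)$ converges to a point at which $J=J^*$, and for all sufficiently large $t$,*
$$
N(t)\le C\,m\,M^{-d/(2d+2)}.
$$

No noise, restart or pruning step is involved. Since the limit is an exact minimizer, any statistical guarantee for all global minima of (1.1) applies to it.

The reason for convergence is that an inactive neuron does not move. It waits at its position and becomes active when $|\eta|$ exceeds $\lambda$ there. These waiting neurons force the objective down.

**Proposition 3.1.** *Let $\omega>0$ satisfy $\operatorname{vol}\{\Sigma_j\le h\}\ge ch^\omega$ for all $j$ and $h\le1$. The choice $\omega=d$ is always allowed. Put $\ell_t=(Mt)^{-1/(\omega+1)}$. With high probability,*
$$
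E(t)\le C\ell_t,\qquad D(t)^2\le Ct\ell_t,\qquad 0<t\le1 .
$$

Near the optimum, the active neurons finish the work. Define the *size* of a set of neurons as $\tau^2$ times its cardinality. Let $W_h(t)$ be the size of $\{k:\lambda-|\bar\eta(u_k(t))|\le h\}$.

**Proposition 3.2.** *There is a constant $\epsilon_1>0$ with the following property. At any time at which (2.1) holds, and for any $0<h\le\epsilon_1$ with $E\le\epsilon_1h$,*
$$
E^2\le C|\dot\theta|^2\big\{\sqrt E+h(1+W_h)+R\big\},
$$
*where $R=\varepsilon:=E/h+\sqrt E$. Under (N.1), one may take $R=\varepsilon^2|a|^2$ instead.*

The width enters only through $W_h$, that is, through the neurons that are already nearly optimal. This makes the inequality precise enough for counting.

## 4. Sharp survival rates

Our main result determines the order of the number of survivors.

**Theorem 4.1.** *Assume (N.1) and (N.2), and suppose that all contact points have the same type $q$. Let $\alpha_q$ be given by (1.2). With high probability, for all sufficiently large $t$,*
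$$
c\,m\,M^{\alpha_q-1}\le N(t)\le C\,m\,M^{\alpha_q-1}.
$$
*The same bounds hold for the number of active neurons of the limit.*

For $\tau=1$, the count is of order $m^{\alpha_q}$. In the plane, the three types give $m^{1/3}$, $m^{3/10}$ and $m^{1/3}$. At the mean-field scale, where $M$ is a large constant, a positive fraction of the neurons survives.

The exponent has the following informal explanation, for $\tau=1$.

1. At first the neurons hardly move, and those with smaller slack drive out the others. At time $t$, the active neurons are those with slack below $\ell_t$, where $\omega=d-q/2$.
2. By time $1$, the active neurons have been caught by the kinks at the sample points. They form a $q$-dimensional population of density $m\ell_1^{d-q}$, within which the competition continues.
3. The competition ends when the typical output weight $1/N$ reaches the radius $\delta$ of the active set. From then on, neurons merge faster than they die.

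Solving $N=m\ell_1^{d-q}\delta^q=1/\delta$ gives (1.2).

The main difficulty in the proof is that different contact points interact through the residual. A priori, this interaction could displace an active set by its own radius and leave no caught neurons near $z_j$. We exclude this by comparing each direction with its mirror image.

**4.1. Contact points of different types.** A completely pinned hyperplane can be treated separately from all the others. Let $N_j(t)$ count the neurons that are active at time $t$ and whose directions converge to $z_j$.

**Theorem 4.2.** *Assume (N.1) and (N.2). With high probability, the following hold for all sufficiently large $t$.*

*(i) If $q_j=0$, then $N_j(t)\asymp mM^{-d/(d+1)}$, whatever the other types are.*

*(ii) If $q_j\in\{0,d\}$ for all $j$, then*
$$
c\,mM^{-d/(d+1)}\le N(t)\le C\,mM^{-d/(d+1)}(\log M)^{d/2}.
$$

For $d=1$ there are no other types.

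**Corollary 4.1.** *Let $d=1$ and $\tau=1$, and assume (N.1) and (N.2). With high probability, $c\sqrt m\le N(t)\le C\sqrt{m\log m}$ for all sufficiently large $t$.*

## 5. Discussion

The ridge side of the ridge–lasso duality depends on the initialization. From zero output weights, the same objective is minimized exactly, and its flow keeps a vanishing fraction of the neurons. The flow does not reach the sparsest minimum either. Each optimal neuron is replaced by a cluster, as in the observations of Pieper and Petrosyan (2022), and our results give the total size of these clusters.

Three limitations should be noted. First, the constants and the required width depend on the data, and we do not claim that they are polynomial in $n$ or $d$. Second, we treat continuous time only. Third, we have not determined the exact order for arbitrary mixtures of types, where only Theorems 3.1 and 4.2(i) apply. We conjecture that, under (N.1) and (N.2), each contact point retains on the order of $mM^{\alpha_{q_j}-1}$ neurons.

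## APPENDIX A: PROPERTIES OF GLOBAL MINIMA

**Proof of Lemma 2.1.** The hyperplanes $x_i^\perp$ divide $\mathbb R^{d+1}$ into finitely many closed convex cones. Fix one of them and a sign $s$. On this cone, $s\bar\eta(w)=g\cdot w$ for some $g$.

Suppose that the cone contains a contact direction $z$ of sign $s$. For a unit vector $u$ in the cone, the function $\epsilon\mapsto\lambda|z+\epsilon u|-g\cdot(z+\epsilon u)$ is nonnegative on $[0,\infty)$ and vanishes at $0$. Its derivative at $0$ gives $g\cdot u\le\lambda z\cdot u$, that is,
$$
S(s,u)\ge\lambda|u-z|^2/2 .
$$
In particular, $z$ is the only such direction in the cone. If the cone contains none, then $S(s,\cdot)\ge c$ on its unit vectors by compactness. $\square$

Fix $\epsilon_0\le1/2$ so small that the caps $\{|u-z_j|\le2\epsilon_0\}$ are disjoint and have two further properties. On the $j$th cap, $s_j\bar\eta\ge3\lambda/4$, and $x_i\cdot u$ has the sign of $x_i\cdot z_j$ whenever the latter is nonzero.

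We use the theorem of Hoffman (1952) in the following form. If $\{b\ge0:Ab=v\}$ is nonempty, then every $b\ge0$ lies within $C_A|Ab-v|$ of this set.

**Lemma A.1.** *Let $\varepsilon>0$ be sufficiently small, and let $b\ge0$ satisfy $\|\sum_jb_js_j\phi(z_j)-\bar f\|_n\le\varepsilon$. Then there is $b'\ge0$ with $\sum_jb'_js_j\phi(z_j)=\bar f$ and $|b_j'-b_j|\le\min\{b_j,C\varepsilon\}$.*

*Proof.* Let $L$ be a large constant. Among the intervals $(L^i\varepsilon,L^{i+1}\varepsilon]$, with $i$ ranging from $0$ to the number of contact points, one contains no $b_j$. Set to zero all coordinates that are at most $L^i\varepsilon$. The error is now at most $C_1L^i\varepsilon$, with $C_1$ independent of $L$.

Subsets of the vectors $s_j\phi(z_j)$ generate finitely many closed cones. For small $\varepsilon$, the cone of the remaining coordinates must therefore contain $\bar f$. By Hoffman's theorem, we reach $\bar f$ by changing these coordinates by at most $C_2L^i\varepsilon$, with $C_2$ independent of $L$. They all exceed $L^{i+1}\varepsilon$, so it suffices to take $L\ge C_2$. $\square$

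Put $e_j=s_j\eta(z_j)-\lambda=-s_j\langle\Delta,\phi(z_j)\rangle_n$. By (2.1),
$$
a\cdot\dot a=\langle r,f\rangle_n-\lambda\sum_k\beta_k=-\sum_k\beta_kS_k-\|\Delta\|_n^2-\langle\Delta,\bar f\rangle_n .
$$
Hence, whenever $\sum_jb_j's_j\phi(z_j)=\bar f$,
$$
E+\tfrac12\|\Delta\|_n^2=\sum_jb_j'e_j-a\cdot\dot a. \tag{A.1}
$$

**Proof of Proposition 3.2.** We may assume $E>0$. All sums are over active neurons. Put $\varrho_k=\varrho(\operatorname{sign}a_k,u_k)$. Lemma 2.1, (2.3), (2.4) and the Cauchy–Schwarz inequality give
$$
\sum_k\beta_k\varrho_k\le C\sqrt E. \tag{A.2}
$$
Let $H$ consist of the active neurons with $\varrho_k\le\epsilon_0$ for which $S_k\le h$ or $\varrho_k\le|a_k|/|w_k|$. If $\epsilon_1$ is small, then $S_k>h$ outside $H$. The mass outside $H$ is thus at most $E/h$.

Assign each $k\in H$ to its nearest contact point, and let $b_j$ be the mass assigned to $j$. By (A.2),
$$
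\Big\|\sum_jb_js_j\phi(z_j)-\bar f\Big\|_n\le C\varepsilon .
$$
Take $b'$ from Lemma A.1. For $k$ assigned to $j$, put $\mu_k=b_j'/b_j-1\in[-1,1]$.

For such $k$, the choice of $\epsilon_0$ gives $\chi_{ki}\,x_i\cdot z_j=\sigma(x_i\cdot z_j)$ for all $i$. Therefore
$$
|w_k|\,\dot w_k\cdot z_j=\beta_k\{s_j\eta(z_j)-\lambda u_k\cdot z_j\}\ge\beta_ke_j .
$$
Writing $z_j=u_k+(z_j-u_k)$ and using (2.2), we get $\beta_ke_j\le a_k\dot a_k+|w_k|\varrho_k|\dot w_k|$. Multiply by $1+\mu_k$, sum over $H$, and apply (A.1):
$$
E\le\sum_{k\in H}\big(\mu_ka_k\dot a_k+2|w_k|\varrho_k|\dot w_k|\big)-\sum_{k\notin H}a_k\dot a_k .
$$
Consequently,
$$
E^2\le4|\dot\theta|^2\Big\{\sum_{k\in H}|w_k|^2\varrho_k^2+\sum_{k\notin H}a_k^2+\sum_{k\in H}\mu_k^2a_k^2\Big\}.
$$

In the first sum, the terms with $S_k\le h$ contribute at most $Ch(W_h+|a|^2)$. Each other term is at most $\beta_k\varrho_k$. In the second sum, $a_k^2\le\beta_k\varrho_k/\epsilon_0$. These two groups contribute at most $C\sqrt E$ by (A.2).

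The third sum is at most $\sum_k|\mu_k|\beta_k\le C\varepsilon$. Under (N.1), we have $b'=\bar b$ and $b_j\ge\bar b_j/2$. Then $|\mu_k|\le C\varepsilon$, and the third sum is at most $C\varepsilon^2|a|^2$. $\square$

**Lemma A.2.** *Let $0<\delta\le\epsilon_1\le1$. Let $\Gamma\ge1$, or merely $\Gamma\ge\delta$ if (N.1) holds. Suppose that $E(T)\le\epsilon_1^2\delta^2$, that $D(T)^2\le C\Gamma$, and that*
$$
\delta^2W_{\delta^2}(t)\le C\{\Gamma+D(t)^2\},\qquad T\le t<T'.
$$
*Then $D^2\le C'\Gamma$ on $[T,T')$. If $T'=\infty$, then $\theta(t)$ converges, $E(t)\to0$, and $\tau^2N(t)\le C'\Gamma/\delta^2$ for all large $t$.*

*Proof.* If $E$ reaches zero, the flow stops by (2.2). While $E>0$, put $v=E/\delta^2$ and $h=\delta^2\sqrt v$. Then $\varepsilon\le2\sqrt v$. Since $|a|\le D$, Proposition 3.2 gives
$$
E\le Cv^{1/4}(\sqrt\Gamma+D)|\dot\theta|. \tag{A.3}
$$
Thus
$$
\frac d{dt}\log(\sqrt\Gamma+D)\le Cv^{1/4}\frac{|\dot\theta|^2}{E}=-Cv^{-3/4}\dot v .
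$$
Integration proves the bound on $D$.

If $T'=\infty$, the path has finite length and converges. Moreover, (A.3) bounds $-\dot E$ below by a positive multiple of $E^{3/2}$, so $E\to0$ and $\eta\to\bar\eta$ uniformly on $\mathbb S^d$.

Suppose that the limit of $u_k$ is not a contact direction. Then $|\eta(u_k)|$ eventually stays below $\lambda$ by a positive margin. By (2.1), $a_k$ reaches zero in finite time and remains there. Hence $\tau^2N(t)\le W_{\delta^2}(t)$ for all large $t$. $\square$

## APPENDIX B: CONVERGENCE RESULTS

For a deterministic set $\Omega\subset\mathbb S^d$, the size of $\{k:u_k^0\in\Omega\}$ has mean $M\operatorname{vol}\Omega$ and variance at most $M\operatorname{vol}\Omega$. By Bernstein's inequality, it differs from its mean by at most
$$
(1+\sqrt{M\operatorname{vol}\Omega})\log M \tag{B.1}
$$
with probability $1-O(M^{-c})$. The proofs use only $O(\log M)$ sets, once the levels in each nested family are rounded to powers of two. We work on the event that (B.1) holds for all of them. This is the only use of randomness.

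Put $\xi_k=\operatorname{arcsinh}(a_k/\tau)$. Then $\dot\xi_k=\eta(u_k)-\lambda\zeta_k$ and $|\dot u_k|\le C|\xi_k|$. Let $\operatorname{av}_K$ denote the average over a set $K$ of neurons. If $K$ has size $V$, then
$$
\operatorname{av}_K|\xi_k|\le\frac CV,\qquad
\operatorname{av}_K|\dot\xi_k|\le\frac{|\dot\theta|}{\sqrt V},\qquad
\operatorname{av}_K|u_k-u_k^0|^2\le\frac{D^2}V. \tag{B.2}
$$
The first bound follows from $\tau^2|\xi_k|\le\beta_k$, and the second from $\tau|\dot\xi_k|\le|\dot a_k|$. The third holds because $\tau u_k$ is the projection of $w_k$ onto the ball of radius $\tau$. In particular, the neurons displaced by at least $\delta$ have size at most $D^2/\delta^2$.

Every neuron, active or not, satisfies $s_j\dot\xi_k\ge s_j\eta(u_k)-\lambda$. Since $\phi$ is Lipschitz, it follows that
$$
e_j\le s_j\dot\xi_k+\Sigma_j(u_k)+C\|\Delta\|_n\Sigma_j(u_k)^{1/2}\qquad\text{for all }j,k. \tag{B.3}
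$$
Let $K_j$ be sets of size at least $V$. Average (B.3) over $K_j$ and insert the result in (A.1) with $b'=\bar b$. Young's inequality and the term $\frac12\|\Delta\|_n^2$ absorb the last term of (B.3). Integration gives
$$
\int_{t'}^tE\le\frac12|a(t')|^2+\frac CV+C\int_{t'}^t\max_j\operatorname{av}_{K_j}\Sigma_j(u_k). \tag{B.4}
$$

**Proof of Proposition 3.1.** Since $\Sigma_j$ is Lipschitz and vanishes at $z_j$, the choice $\omega=d$ is allowed. For $t\le1/M$, the bound on $E$ is trivial.

For $1/M\le t\le1$, take $K_j=\{k:\Sigma_j(u_k^0)\le\ell_t\}$. Its size is at least $V=cM\ell_t^\omega=c/(t\ell_t)$. By (B.2), the average displacement in $K_j$ up to time $t$ is at most $Ct/V\le C\ell_t$. Hence
$$
\operatorname{av}_{K_j}\Sigma_j(u_k)\le C\ell_t\quad\text{on }[0,t]. \tag{B.5}
$$
Now (B.4) gives $tE(t)\le\int_0^tE\le Ct\ell_t$.

By (2.2) and the Cauchy–Schwarz inequality,
$$
D(2t)-D(t)\le\sqrt{tE(t)}. \tag{B.6}
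$$
Since $t\ell_t$ is proportional to a positive power of $t$, summing over dyadic times proves the bound on $D$. $\square$

**Proof of Theorem 3.1.** Take $\omega=d$ and $\delta=LM^{-1/(2d+2)}$, with $L$ a large constant. By Lemma 2.1, a neuron counted in $W_{\delta^2}(t)$ lies within $C\delta$ of a contact direction. It either started within $(C+1)\delta$ of that direction or has been displaced by at least $\delta$. Therefore
$$
W_{\delta^2}(t)\le CM\delta^d+D(t)^2/\delta^2. \tag{B.7}
$$
By Proposition 3.1, Lemma A.2 applies with $T=1$, $T'=\infty$ and $\Gamma=M\delta^{d+2}\ge1$. It gives convergence to a global minimum and $N(t)\le Cm\delta^d$. $\square$

## APPENDIX C: COUNTING RESULTS

Assume (N.1) and (N.2). Let $U_j=\{|u-z_j|\le\epsilon_0\}$. Near $z_j$, decompose
$$
u=(z_j\cdot u)z_j+u^\parallel+u^\perp,\qquad u^\perp=P_ju,
$$
so that $u^\parallel$ has $q_j$ coordinates. On the cap of radius $2\epsilon_0$, each $\sigma(x_i\cdot u)$ is either linear in $u$ or a function of $u^\perp$. Thus the time-dependent function $g_j=s_j\eta-\lambda$ has the form
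$$
g_j(u)=e_j+\gamma_j\cdot u^\parallel-(\lambda+e_j)(1-z_j\cdot u)-\psi_j(u^\perp). \tag{C.1}
$$
Here $\psi_j$ is piecewise linear and positively homogeneous, and both $\gamma_j$ and $\psi_j$ depend linearly on $r$.

When $\Delta=0$, maximality at $z_j$ gives $\gamma_j=0$, and (N.2) gives $\psi_j(u^\perp)\ge c|u^\perp|$. Hence $|e_j|+|\gamma_j|\le C\|\Delta\|_n$, and the lower bound on $\psi_j$ persists for small $\|\Delta\|_n$. On the cap, and for small $\|\Delta\|_n$, we obtain
$$
S(s_j,u)\asymp\Sigma_j(u)\asymp|u^\perp|+|u^\parallel|^2,\qquad
g_j(u)\le e_j+C|\gamma_j|^2-c|u^\perp|. \tag{C.2}
$$
In particular, $\operatorname{vol}\{\Sigma_j\le h\}\asymp h^{d-q_j/2}$. From now on we use Proposition 3.1 with
$$
\omega=\max_j(d-q_j/2),\qquad \ell=\ell_1,\qquad\text{so that } M\ell^\omega=1/\ell .
$$

**Lemma C.1.** *There is a time $t_0=C/M$ such that $|\xi_k|=O(M^{-1})$ and $|u_k-u_k^0|=O(M^{-2})$ on $[0,t_0]$, and the following hold.*

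*(a) A neuron outside $\bigcup_jU_j$ at time $t_0$ is inactive from then on.*

*(b) A neuron in $U_j$ at time $t_0$ stays there and has $s_j\xi_k\ge0$. It satisfies $\frac d{dt}|\xi_k|\ge g_j(u_k)$, with equality while it is active. Moreover, $\frac d{dt}|u_k^\perp|\le-c\tanh|\xi_k|$ while $u_k^\perp\ne0$.*

*(c) For all $k$ and $t\le1$, we have $|\xi_k(t)|\le Ct\ell_t$ and $|u_k(t)-u_k^0|\le Ct^2\ell_t$.*

*Proof.* The initial bounds follow from $|\dot\xi_k|\le C$. By Proposition 3.1, $E$ is below any prescribed constant after a time $O(1/M)$. From then on, for some $c_1>0$:

- $|\eta|\le\lambda-c_1$ outside the caps of radius $\epsilon_0/2$;
- $s_j\eta\ge0$ on the $j$th cap of radius $2\epsilon_0$;
- $e_j\ge-c_1$ for all $j$.

In the first region, a nonzero $|\xi_k|$ decreases at rate at least $c_1$. In the second, a negative $s_j\xi_k$ increases at rate at least $\lambda$. After a further time $O(1/M)$, this gives (a) and the sign in (b). The assertion on $\frac d{dt}|\xi_k|$ then follows from (2.1).

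For a neuron of this sign in the cap of radius $2\epsilon_0$, (2.1) also gives
$$
\begin{aligned}
z_j\cdot\dot u_k&=\tanh|\xi_k|\,\{\lambda+e_j-s_j\eta(u_k)\,z_j\cdot u_k\},\\
u_k^\perp\cdot\dot u_k&=-\tanh|\xi_k|\,\{\psi_j(u_k^\perp)+s_j\eta(u_k)|u_k^\perp|^2\}.
\end{aligned}
$$
The first expression is nonnegative when $|u_k-z_j|\ge\epsilon_0/2$, so the neuron cannot leave $U_j$. The second completes (b).

For (c), average (B.3) over the set $K_j$ in (B.5) and integrate. This gives
$$
\int_{t'}^t(e_j+C|\gamma_j|^2)\le C't\ell_t,\qquad t_0\le t'\le t\le1. \tag{C.3}
$$
Integrate $\frac d{dt}|\xi_k|=g_j(u_k)$ from the last time at which the neuron was inactive, or from $t_0$. Then (C.2) and (C.3) bound $|\xi_k|$. The bound on the displacement follows from $|\dot u_k|\le C|\xi_k|$. $\square$

For $t\ge t_0$, let $b_j$ be the total mass in $U_j$. By (A.2) and (N.1), after enlarging $t_0$ by a constant factor if necessary,
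$$
|b_j-\bar b_j|\le C\sqrt E\le\bar b_j/4. \tag{C.4}
$$
Proposition 3.1 gives $\int_0^T\|\Delta\|_n^2\le CT\ell_T$. The next lemma replaces $C$ by an arbitrarily small constant.

**Lemma C.2.** *Suppose that all types equal $q$, with $0<q<d$. For every $\epsilon>0$ there is $T\in(0,1]$, independent of $M$, such that $\int_0^T\|\Delta\|_n^2\le\epsilon T\ell_T$ for all large $M$.*

*Proof.* Put $h=\ell_T$. Constants $C$ in this proof do not depend on $T$, and $o(\cdot)$ refers to $M\to\infty$. Since $\omega\ge3/2$, Proposition 3.1 and summation over dyadic times give
$$
\int_0^T\sqrt E\le CT\sqrt h,\qquad
\int_0^T\big(E^{3/2}+|a||\dot\theta|\sqrt E\big)\le CTh^{3/2}. \tag{C.5}
$$

*Step 1: reduction to first moments.* Put $\pi_j=\sum_{u_k\in U_j}\beta_ku_k^\parallel$, so that $|\pi_j|\le C\sqrt E$. By (C.1),
$$
-s_j\langle\Delta,\phi(u)\rangle_n=e_j+\gamma_j\cdot u^\parallel+O\big(\|\Delta\|_nS(s_j,u)\big).
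$$
Summing over neurons gives, for $t\ge t_0$,
$$
-\|\Delta\|_n^2=\sum_j\{e_j(b_j-\bar b_j)+\gamma_j\cdot\pi_j\}+O(E^{3/2}).
$$
Also,
$$
\sum_{u_k\in U_j}a_k\dot a_k=\sum_{u_k\in U_j}\beta_kg_j(u_k)=b_je_j+O(E),
$$
whence $|e_j|\le C(|a||\dot\theta|+E)$. With (C.4), (C.5) and $t_0=o(h)$, we obtain
$$
\int_0^T\|\Delta\|_n^2=-\sum_j\int_{t_0}^T\gamma_j\cdot\pi_j+o(h). \tag{C.6}
$$

*Step 2: reflection.* Fix $j$ and a large number $L$. Let $\Omega=\{u\in U_j:|u^\perp|\le Lh,\ |u^\parallel|^2\le Lh\}$. For $u\in\Omega$, define the response of a neuron frozen at $u$, and the first moment of these responses:
$$
\Xi(t,u)=\max_{t_0\le t'\le t}\int_{t'}^tg_j(u),\qquad
\tilde\pi_j(t)=M\int_\Omega\Xi(t,u)\,u^\parallel\,d\operatorname{vol}(u).
$$
Then $\Xi\ge0$ and $\partial_t\Xi\ge g_j$, with equality where $\Xi>0$.

Let $u'$ be obtained from $u$ by changing the sign of $u^\parallel$, and write $\Xi'=\Xi(t,u')$. By (C.1),
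$$
\tfrac12\partial_t(\Xi-\Xi')^2\le(\Xi-\Xi')\{g_j(u)-g_j(u')\}=2(\Xi-\Xi')\,\gamma_j\cdot u^\parallel .
$$
Both responses vanish at $t_0$, and the reflection preserves $\Omega$ and $\operatorname{vol}$. Integrating over $\Omega$ and over time gives
$$
\int_{t_0}^T\gamma_j\cdot\tilde\pi_j\ge0. \tag{C.7}
$$

*Step 3: comparison of $\pi_j$ and $\tilde\pi_j$.* There are three errors.

First, consider a neuron in $U_j$ that started outside $\Omega$. By Lemma C.1(c), it has $S(s_j,u_k)\ge cLh$ on $[0,T]$. Since $|u_k^\parallel|^2\le CS(s_j,u_k)$, these neurons contribute at most $CE/\sqrt{Lh}$ to $\pi_j$.

Second, consider a neuron that started in $\Omega$. By Lemma C.1(b), $|\xi_k(t)|$ equals $\max_{t_0\le t'\le t}\int_{t'}^tg_j(u_k)$ up to $O(1/M)$, where the integral follows the moving neuron. Its displacement is at most $CT^2h$. Hence
$$
|\beta_k/\tau^2-\Xi(t,u_k^0)|\le CT^3h+o(h).
$$
These neurons have size at most $CL^\omega/(Th)$. Their contribution to $\pi_j$ therefore differs from
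$$
\tau^2\sum_{u_k^0\in\Omega}\Xi(t,u_k^0)(u_k^0)^\parallel \tag{C.8}
$$
by at most $\{CL^{\omega+1/2}T^2+o(1)\}\sqrt h$.

Third, we compare (C.8) with $\tilde\pi_j$. By (C.3), $\Xi\le CTh$. For $u,v\in\Omega$,
$$
|g_j(u)-g_j(v)|\le C|u^\perp-v^\perp|+(|\gamma_j|+C\sqrt{Lh})\,|u^\parallel-v^\parallel| .
$$
By (C.5), the function $\Xi u^\parallel/(Th^{3/2})$ is thus bounded and Lipschitz in the coordinates $(u^\perp/h,u^\parallel/\sqrt h)$, with constants depending only on $L$. Divide $\Omega$ into a fixed number of cells of small diameter in these coordinates, and apply (B.1) to each cell. If the cells are fine enough, depending on $L$, then (C.8) differs from $\tilde\pi_j$ by at most $\{L^{-1/2}+o(1)\}\sqrt h$.

Combining these errors with (C.5)–(C.7) yields
$$
\int_0^T\|\Delta\|_n^2\le C\{L^{-1/2}+L^{\omega+1/2}T^2+o(1)\}\,Th .
$$
Choose $L$ large and then $T$ small. $\square$

The next two lemmas determine which neurons are caught by the kinks.

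**Lemma C.3.** *Suppose that $q_j=0$, or that all types equal some $q<d$. There is a constant $\epsilon_2>0$ such that every neuron with $\Sigma_j(u_k^0)\le\epsilon_2\ell$ has $u_k^\perp(t)=0$ for all $t\ge1$.*

*Proof.* In both cases $\omega=d-q_j/2$. Choose $T$ so that $\int_0^T|\gamma_j|^2\le\epsilon T\ell_T$, with $\epsilon$ a small constant. This is possible by Lemma C.2, or because $\gamma_j=0$ when $q_j=0$.

Fix $t\in[T/2,T]$. By (2.3) and (C.4), the neurons in $U_j$ with slack at most $C\ell_T$ carry mass at least $\bar b_j/2$. By Lemma C.1(c), they started in $\{\Sigma_j\le C'\ell_T\}$, so their size is at most $C/(T\ell_T)$. One of them therefore has $|\xi(t)|\ge c_2T\ell_T$, with $c_2$ independent of $T$.

Let $t'$ be the last time in $[t_0,t]$ at which this neuron was inactive, or $t_0$ if there is none. By (C.2), for small $\epsilon$ and large $M$,
$$
\int_{t'}^te_j\ge c_2T\ell_T-C/M-C\epsilon T\ell_T\ge c_2T\ell_T/2 .
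$$

Now let $\Sigma_j(u_k^0)\le\epsilon_2\ell$. By Lemma C.1, $|u_k^\perp|$ increases by at most $C/M^2$ on $[0,1]$, and $u_k^\parallel$ moves by at most $C\ell$. Thus $\Sigma_j(u_k)\le C\epsilon_2\ell$ on $[0,1]$ for large $M$. Integrating (B.3) over $[t',t]$ gives
$$
|\xi_k(t)|\ge c_2T\ell_T/2-C\sqrt{\epsilon_2}\,\ell\ge c_2T\ell_T/4,
$$
if $\epsilon_2$ is small in terms of $T$. This holds for every $t\in[T/2,T]$.

If $u_k^\perp(T)\ne0$, then Lemma C.1(b) shows that $|u_k^\perp|$ has decreased by at least $cT^2\ell_T$. For small $\epsilon_2$, this contradicts $|u_k^\perp|\le C\epsilon_2\ell$. Once $u_k^\perp$ is zero, it remains zero by Lemma C.1(b). $\square$

**Lemma C.4.** *There is a constant $L$ such that a neuron in $U_j$ with $|(u_k^0)^\perp|\ge L\ell$ has $|u_k^\perp(t)|\ge\ell$ as long as $D(t)\le1$. If $q_j=0$, this holds for all $t$.*

*Proof.* By Lemma C.1(c), the neuron moves by at most $C\ell$ up to time $1$, and $|\xi_k(1)|\le C\ell$.

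Let $K$ be the set of neurons that start in $\{\Sigma_j\le\ell\}$. Its size is at least $c/\ell$. The components $u^\perp$ do not grow in norm after $t_0$, and (B.2) controls the components $u^\parallel$. Hence $\operatorname{av}_K\Sigma_j\le C\ell$ as long as $D\le1$, and at all times if $q_j=0$. For $t\ge1$ we also have $\|\Delta\|_n^2\le C\ell$. Averaging (B.3) over $K$ gives
$$
e_j\le C\sqrt\ell\,|\dot\theta|+C\ell\le|\dot\theta|^2+C'\ell .
$$
By (C.2), there is $L_1\ge1$ such that $g_j(u_k)\le|\dot\theta|^2-\ell$ while $|u_k^\perp|\ge L_1\ell$.

Let $A(t)$ be the amount of time in $[1,t]$ during which the neuron is active. Until $|u_k^\perp|$ falls to $L_1\ell$, we have
$$
|\xi_k(t)|+\ell A(t)\le|\xi_k(1)|+E(1)\le C\ell .
$$
So $|\xi_k|\le C\ell$ and $A\le C$. The total displacement is therefore at most $C_3\ell$ for a constant $C_3$. Take $L>L_1+C_3$. $\square$

**Proof of Theorem 4.2(i).** Here $\omega=d$ and $\ell=M^{-1/(d+1)}$. The flow converges by Theorem 3.1. By Lemma C.4, a neuron whose direction converges to $z_j$ started within $C\ell$ of $z_j$. Hence $\tau^2N_j\le CM\ell^d=C/\ell$.

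For the lower bound, Lemma C.3 provides a set $K$ of size at least $c/\ell$ whose directions equal $z_j$ for all $t\ge1$. By (B.2) and (B.3), $\int_{t'}^te_j\le C\ell$ whenever $1\le t'\le t$. Since $g_j\le e_j$ on $U_j$, Lemma C.1 shows that every neuron in $U_j$ has $|\xi_k|\le C\ell$ at all times. Its mass is thus at most $C\tau^2\ell$. The limiting mass at $z_j$ is $\bar b_j>0$, so at least $c/(\tau^2\ell)$ neurons are active there in the limit, and hence at all large times. Finally, $1/(\tau^2\ell)=mM^{-d/(d+1)}$. $\square$

**Proof of Theorem 4.1.** The case $q=0$ follows from the preceding proof, because the neurons with other limiting directions are eventually inactive. Let $q\ge1$, and put
$$
\rho_t=\sqrt\ell\;t^{-1/(q+2)},\qquad \delta_0=\ell^{(q+2)/(2q+2)} .
$$
Since $\ell=M^{-2/(2d+2-q)}$, we have
$$
\delta_0=M^{-\alpha_q},\qquad M\ell^{d-q}\rho_t^q=\frac1{t\rho_t^2},\qquad M\ell^{d-q}\delta_0^q=\frac1{\delta_0},\qquad t\rho_t=(t\delta_0)^{(q+1)/(q+2)} .
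$$

*Step 1: competition among the caught neurons.* For $1\le t\le1/\delta_0$, let $K_j$ consist of the neurons that start in $U_j$ with $|u^\perp|\le c\ell$ and $|u^\parallel|\le c\rho_t$. Its size is at least $c'/(t\rho_t^2)$. For small $c$, all these neurons have $u_k^\perp=0$ after time $1$. This follows from Lemma C.3, and is trivial if $q=d$. By (B.2) and (C.2),
$$
\operatorname{av}_{K_j}\Sigma_j(u_k)\le C\rho_t^2\{1+tD(t)^2\}\quad\text{on }[1,t].
$$
Apply (B.4) with $t'=1$, noting that $|a(1)|^2+\int_0^1E\le C\ell\le Ct\rho_t^2$. We obtain
$$
E(t)\le C\rho_t^2\{1+tD(t)^2\}.
$$

The condition $tD(t)^2\le1$ holds at $t=1$. As long as it holds, $E(t)\le C\rho_t^2$. Since $t\rho_t^2$ is proportional to a positive power of $t$, (B.6) then gives $D(t)^2\le Ct\rho_t^2$, and so $tD(t)^2\le C(t\rho_t)^2$. By continuity, the condition persists up to $T=c/\delta_0$ for a small constant $c$. At that time,
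$$
E(T)\le C\delta_0^2,\qquad D(T)^2\le C\delta_0 .
$$

*Step 2: the upper bound.* Let $\delta$ be a large constant multiple of $\delta_0$, and let $T'=\sup\{t:D(t)\le1\}$. By (C.2), a neuron counted in $W_{\delta^2}(t)$ lies in some $U_j$ with $|u_k^\parallel|\le C\delta$ and $|u_k^\perp|\le C\delta^2<\ell$. For $t<T'$, Lemma C.4 shows that it started with $|u^\perp|\le L\ell$. It either started with $|u^\parallel|\le(C+1)\delta$ or has been displaced by at least $\delta$. Therefore
$$
W_{\delta^2}(t)\le CM\ell^{d-q}\delta^q+\frac{D(t)^2}{\delta^2}\le\frac C\delta+\frac{D(t)^2}{\delta^2}.
$$
Lemma A.2 with $\Gamma=\delta$ gives $D^2\le C\delta$ on $[T,T')$. For large $M$ this forces $T'=\infty$. The same lemma then gives $\tau^2N(t)\le C/\delta$ for all large $t$.

*Step 3: the lower bound.* Let $N_\infty$ be the number of active neurons of the limit, so that $N(t)\ge N_\infty$ for all large $t$. At the limit, $|a|^2\le D(\infty)^2\le C\delta$. The Cauchy–Schwarz inequality gives
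$$
\Big(\sum_j\bar b_j\Big)^2=\Big(\sum_k|a_k||w_k|\Big)^2\le|a|^2\big(\tau^2N_\infty+|a|^2\big).
$$
Hence $\tau^2N_\infty\ge c/\delta$. Since $1/(\tau^2\delta)\asymp mM^{\alpha_q-1}$, the proof is complete. $\square$

**Proof of Theorem 4.2(ii).** If all types equal $d$, apply Theorem 4.1. Otherwise $\omega=d$, and part (i) gives the lower bound.

For $q_j=0$, let $K_j$ be the set in Lemma C.3, on which $\Sigma_j=0$ after time $1$. For $q_j=d$, let $K_j$ consist of the neurons that start within $\ell$ of $z_j$. All these sets have size at least $c/\ell$. In the second case, (B.2) gives $\operatorname{av}_{K_j}\Sigma_j\le C(\ell^2+\ell D^2)$. By (B.4),
$$
\int_0^tE\le C\ell\{1+t\ell+tD(t)^2\},\qquad t\ge1 .
$$
As long as $t\le1/\ell$ and $tD(t)^2\le1$, the right side is at most $C\ell$. Then $\sum_{1\le2^i\le t}2^iE(2^i)\le C\ell$. By (B.6) and the Cauchy–Schwarz inequality, $D(t)^2\le C\ell\log M$.

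By continuity, these bounds hold up to $T=c/(\ell\log M)$, and $E(T)\le C\ell^2\log M$. Let $\delta$ be a large constant multiple of $\ell\sqrt{\log M}$. The argument for (B.7) applies to this $\delta$. Lemma A.2 with $\Gamma=M\delta^{d+2}$ and $T'=\infty$ now gives $N(t)\le Cm\delta^d$ for all large $t$, which is the upper bound. $\square$
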